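# On the planar domains where threshold functions are easiest to teach

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large rectangular grid, the minimal teaching set of a threshold function has $7/2+o(1)$ points on average. We ask whether some other evenly spread set of points does better, and prove that none does: every Delone set in the plane has arbitrarily large windows on which the average is at least $7/2-o(1)$. Among repetitive Delone sets, the optimal ones are exactly the lattices and the kagome lattices. We also give an exact formula for the limiting average on every periodic subset of the grid.

As a corollary, we obtain a sharp analogue of Melchior's inequality for the arrangements of lines associated with Delone sets.

## 1. Introduction

A function $g:S\to\{0,1\}$ on a finite planar set $S$ is *threshold* if its zeros are the points of $S$ in some half-plane. A subset of $S$ is *teaching* for $g$ if no other threshold function agrees with $g$ on it. Every threshold function has a unique minimal teaching set $T(g)$ (see [3, 4]). We write $\overline\sigma(S)$ for the average of $|T(g)|$ over all threshold functions on $S$.

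On a rectangular grid, $|T(g)|\in\{3,4\}$ [12]. Alekseyev, Basova and Zolotykh [1] computed $\overline\sigma$ for the grid and showed that it tends to $7/2$. For an arbitrary non-collinear set one has only $3\le\overline\sigma(S)<4$, and neither bound can be improved.

Here we ask what is special about $7/2$. We replace $\mathbb Z^2$ by an arbitrary Delone set $X$ and restrict it to large convex windows. We prove that the upper limit of $\overline\sigma$ over these windows is at least $7/2$ (Theorem 6). The value $7/2$ is attained by lattices and also by the kagome lattice, the vertex set of the tiling by triangles and hexagons. The honeycomb gives $248/69$ (Theorem 7).

Our main result is the converse. If the upper limit is $7/2$, then some translates of $X$ converge to a lattice or a kagome lattice (Theorem 9). No periodicity or arithmetic structure is assumed. For repetitive sets, which include all periodic sets and the Penrose vertex sets, this gives a complete classification (Corollary 10). For other Delone sets we obtain only this necessary condition. In the last section we improve Melchior's bound $3$ for the average number of points on a spanned line to $7/3$, for suitable windows of any Delone set.

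We remark that average teaching sets on the Boolean cube are studied in [3, 4], and the upper bound for general arrangements in all dimensions is in [7]. The closest rigidity result known to us is that of Green and Tao [8], who describe the sets for which Melchior's inequality is almost an equality. Like theirs, our proof starts from Euler's formula and uses a classical incidence theorem to recognize a small piece of the set. Extremal incidence problems in which the points are assumed to form a lattice are treated in [6].

## 2. Preliminary definitions and results

A *pair* always means an ordered pair of distinct points. We write $B(x,r)$ for a closed disc, and $B(r)=B(0,r)$. For a finite set $S$, put
$$f_1(S)=2\sum_\ell\big(|\ell\cap S|-1\big),\qquad f_2(S)=2\sum_\ell\big(|\ell\cap S|-2\big),$$
where $\ell$ runs over the lines spanned by $S$. Thus $f_1$ counts *adjacent* pairs (with no point of $S$ between them), and $f_2$ counts ordered triples of consecutive points on a line. For the grid, the next formula is proved in [1].

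**Lemma 1.** *If $S$ is not collinear, then*
$$\overline\sigma(S)=\frac{4f_1-2f_2}{f_1+2}=\frac72+\frac{f_1-4f_2-14}{2f_1+4}. \tag{1}$$

*Proof.* The planes $a_1x_1+a_2x_2=a_0$, $x\in S$, cut the unit sphere of coefficient space into cells, one for each threshold function. The sides of a cell determine it, and crossing a side changes exactly one value. So the sides correspond to the points of $T(g)$ (cf. [1, 3]). There are $f_1-f_2$ vertices and $2f_1-f_2$ edges. By Euler's formula there are $f_1+2$ cells, and each edge is a side of two of them. ∎

**Lemma 2** ([13]). *For $k\ge2$, at most $O(N^2/k^3+N/k)$ lines contain $k$ or more of $N$ given points. Hence, if at most $\lambda$ of the points are collinear, then $O(N^2/\kappa+N\lambda)$ pairs lie on lines with more than $\kappa$ points.*

The second statement follows by dyadic summation over $k$.

**Lemma 3** (maximal inequality, [11, Theorem 7.4]). *Let $\nu$ be a finite Borel measure on $\mathbb R^2$ and $A>0$. The set of $\omega$ such that $\nu(B(\omega,t))>At^2$ for some $t>0$ has area $O(\nu(\mathbb R^2)/A)$.*

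A set $X\subset\mathbb R^2$ is *Delone* if the distances between its points are bounded below and every disc of some fixed radius meets it. It is *repetitive* if, for all $x\in X$ and $r>0$, every sufficiently large disc contains a point $x'$ with $(X-x')\cap B(r)=(X-x)\cap B(r)$ (see [9]).

Sets $X_j$ *converge* to $Z$ if each point of $Z$ is a limit of points $x_j\in X_j$, and all accumulation points of sequences $x_j\in X_j$ lie in $Z$. Every sequence of sets has a convergent subsequence.

Fix a convex body $K$, for example a square. The sets $u+rK$ are called *windows*. For a Delone set $X$ we define
$$\sigma^*(X)=\limsup_{r\to\infty}\ \sup_{u\in\mathbb R^2}\ \overline\sigma\big(X\cap(u+rK)\big).$$
Implied constants may depend on $X$ and $K$. A large window contains $\Theta(r^2)$ points of $X$, of which $O(r)$ are collinear. As in Beck's theorem [5], Lemma 2 with a large constant $\kappa$ gives
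$$f_1\big(X\cap(u+rK)\big)=\Theta(r^4)\quad\text{uniformly in }u. \tag{2}$$

A *lattice* is a nonsingular affine image of $\mathbb Z^2$, and a *kagome lattice* is such an image of $\mathbb Z^2\setminus2\mathbb Z^2$. A set is *reflective* if it contains $2y-x$ whenever it contains $x$ and $y$. The following fact is familiar from the theory of semilattices [2].

**Lemma 4.** *A locally finite, non-collinear reflective set $Z$ is a lattice or a kagome lattice.*

*Proof.* Assume $0\in Z$, and let $H$ be the group generated by $Z$. The reflections in $0$ and $z$ compose to the translations by $\pm2z$, so $Z+2H=Z$. Hence $2H\subset Z$ is discrete and $H$ is a lattice. The set $Z$ is a union of cosets of $2H$ which includes $2H$ and generates $H/2H$. It therefore consists of three or four cosets. ∎

**Lemma 5.** *Let $\Lambda$ be a lattice with cell area $V$, and let $Q=-Q$ be a convex body. Suppose that $z$ lies on $k\ge2$ distinct lines $p+\mathbb Rv$, where $p,p+v\in\Lambda$ and $v\in Q$. Then for one of them $z=p+\tau v$, where $\tau$ is a fraction with denominator at most $\operatorname{area}(Q)/(kV)$.*

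*Proof.* Order the $2k$ vectors $\pm v$ by angle. Consecutive vectors span non-overlapping triangles in $Q$, so two of the lines satisfy $0<|\det(v,v')|\le\operatorname{area}(Q)/k$. We have $\tau=\det(p'-p,v')/\det(v,v')$, and both determinants are integer multiples of $V$. ∎

## 3. Average cardinality of minimal teaching sets

**Theorem 6.** *Every Delone set $X$ satisfies $\sigma^*(X)\ge 7/2$.*

*Proof.* We average $f_1-4f_2$ over the positions and sizes of the window. Put $\gamma(v)=\operatorname{area}(K\cap(K+v))$. The set of $u$ for which $u+rK$ contains both $x$ and $x+v$ has area $r^2\gamma(v/r)$. Define $\|v\|$ by
$$\|v\|^{-2}=\int_0^\infty\gamma(v/r)\,r^{-3}\,dr .$$
Then $\|tv\|=|t|\,\|v\|$ and $\|v\|=\Theta(|v|)$.

For large $R$, let $F(s)=\max(0,s^{-2}-R^{-4})$ for $R\le s\le\infty$, and continue $F$ to $0<s<R$ along its tangent at $R$. This function is convex. For $y\in X$ and a line $\ell$ through $y$, let $s,s'\in(0,\infty]$ be the $\|\cdot\|$-distances from $y$ to the nearest points of $X\cap\ell$ on its two sides. Put
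$$\Delta(y,\ell)=F(s)+F(s')-2F\Big(\frac{s+s'}2\Big)\ge0 .$$
We claim that, for $T$ sufficiently large in terms of $R$,
$$\int_R^{R^2}\!\!\int_{|u|\le T}(f_1-4f_2)\big(X\cap(u+rK)\big)\,du\,\frac{dr}{r^5}=\sum_{y\in X\cap B(T)}\ \sum_{\ell\ni y}\Delta(y,\ell)+O(T^2), \tag{3}$$
with a constant independent of $R$.

Let $w(v)=\int_R^{R^2}\gamma(v/r)r^{-3}dr$. Since windows are convex, the left side of (3) equals
$$\sum_{(y,z)}w(z-y)-4\sum_{(x,y,z)}w(z-x)+O_R(T).$$
Here the sums run over the adjacent pairs and consecutive triples of $X$ with $y\in B(T)$.

For a suitable constant $C$, both $w(v)-F(\|v\|)$ and $4w(v)-F(\|v\|/2)$ are $O(R^{-2})$ when $|v|\le CR$, are $O(R^{-4})$ when $CR<|v|\le CR^2$, and vanish otherwise. So their absolute values sum to $O(1)$ over $v\in X-x$, for every $x$. A triple is determined by its ends. We may therefore replace $w(z-y)$ by $F(\|z-y\|)$ and $4w(z-x)$ by $F(\|z-x\|/2)$ at a total cost of $O(T^2)$. Grouping the terms by $y$ and $\ell$ gives (3).

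If $\sigma^*(X)<7/2$, then (1) and (2) show that the left side of (3) is at most $-cT^2\log R$ for some $c>0$. For large $R$ this contradicts $\Delta\ge0$. ∎

We remark that the bound does not hold for every large window. Start with $\mathbb Z^2\cap[-n,n]^2$, for which $f_1-4f_2=o(n^4)$ by [1]. Add one by one the points $p\in(\frac12,\frac12)+\mathbb Z^2$ lying in $[-\delta n,\delta n]^2$. Each addition changes $f_1-4f_2$ by $2l_1-6l_2$, where $l_1$ and $l_2$ count the lines through $p$ with exactly one and with at least two earlier points. Reflection in $p$ preserves $\mathbb Z^2$, so $l_1=O(\delta n^2)$ and $l_2=\Omega(n^2)$. For small fixed $\delta$, the resulting $\overline\sigma$ stays below a constant smaller than $7/2$. Such patches of growing size can be planted far apart in $\mathbb Z^2$.

For periodic subsets of the grid, all large windows behave alike. Let $\emptyset\ne X\subset\mathbb Z^2$ with $X+q\mathbb Z^2=X$. Choose $x,v\in(\mathbb Z/q)^2$ uniformly subject to $\gcd(v_1,v_2,q)=1$. Let $p_i(k)$ be the probability that $x\in X$ and that $x+kv$ is the $i$-th term of the sequence $x+v,x+2v,\dots$ belonging to $X$.

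**Theorem 7.** *For such a set $X$ and every $K$, uniformly in $u$,*
$$\lim_{r\to\infty}\overline\sigma\big(X\cap(u+rK)\big)=4-2\,\frac{\sum_k p_2(k)/k^2}{\sum_k p_1(k)/k^2}.$$
*The limit is $7/2$ for lattices and kagome lattices, and $248/69$ for the honeycomb.*

*Proof.* Write an adjacent pair, or the ends of a consecutive triple, as $(x,x+kv)$ with $v$ primitive. Then $k\le2q$. For given $k$ and $v$, each residue class contains $q^{-2}r^2\gamma(kv/r)+O(r)$ points $x$ with both $x$ and $x+kv$ in the window. By Möbius inversion, primitive vectors have density $6/\pi^2$ and are equidistributed among the admissible classes. Since $\int\gamma=\operatorname{area}(K)^2$, we get
$$f_i=\frac6{\pi^2}\operatorname{area}(rK)^2\sum_k\frac{p_i(k)}{k^2}+o(r^4),\qquad i=1,2.$$
Now apply (1). As $K$ is arbitrary, the result also holds for affine images of $X$. The honeycomb is an affine image of $\{x:3\nmid x_1+x_2\}$. The nonzero probabilities are as follows.

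| $X$ | $p_1$ | $p_2$ | ratio of the sums |
|---|---|---|---|
| lattice | $p_1(1)=1$ | $p_2(2)=1$ | $1/4$ |
| kagome | $p_1(1)=\frac12,\ p_1(2)=\frac14$ | $p_2(2)=\frac12,\ p_2(4)=\frac14$ | $1/4$ |
| honeycomb | $p_1(1)=\frac5{12},\ p_1(2)=\frac14$ | $p_2(2)=\frac16,\ p_2(3)=\frac12$ | $14/69$ |

This gives the stated values. ∎

**Corollary 8.** *The values of $\sigma^*$ on periodic sets are dense in $[7/2,4]$.*

*Proof.* Let $q$ be prime, and include each residue class in $X$ independently with probability $\theta$. Changing one class changes $p_i(k)$ by at most $(k+1)/q^2$, so its variance is $O(k^2/q^2)$. Hence, as $q\to\infty$, the ratio in Theorem 7 tends in probability to
$$\frac{\theta\sum_{k\ge2}(k-1)(1-\theta)^{k-2}/k^2}{\sum_{k\ge1}(1-\theta)^{k-1}/k^2}.$$
This function is continuous on $(0,1]$, equals $1/4$ at $\theta=1$, and tends to $0$ as $\theta\to0$. ∎

## 4. Sets with average cardinality $7/2$

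**Theorem 9.** *If $X$ is a Delone set with $\sigma^*(X)=7/2$, then some sequence of translates of $X$ converges to a lattice or a kagome lattice.*

**Corollary 10.** *A repetitive Delone set $X$ has $\sigma^*(X)=7/2$ if and only if it is a lattice or a kagome lattice.*

*Proof.* Sufficiency is part of Theorem 7. Conversely, each patch $X\cap B(x,r)$ has a translated copy within a bounded distance of the origin in every translate of $X$. Hence the open patch has a copy in the limit given by Theorem 9. It follows that $X$ is reflective, and Lemma 4 applies. ∎

The rest of this section proves Theorem 9. Identity (3) shows that most lines carry approximate arithmetic progressions. The errors may be much larger than the distances between neighbouring points of $X$, so this does not directly give a lattice. We first find an exact projective copy of a piece of a lattice in a very thin strip. We then widen the strip, and finally deal with the points outside that lattice.

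### 4.1. Regular lines

The points of $X$ cut a line into closed *gaps*. Given $n$ and $\varepsilon$, call a line *regular* if its gaps meeting $B(n/\varepsilon)$ are bounded and their lengths are within a factor $1+\varepsilon$ of each other. A pair of points of $X$ is *regular* if its line is regular.

**Lemma 11.** *For every $\varepsilon>0$ there are arbitrarily large $n$ such that, after a translation of $X$, the disc $B(n/\varepsilon)$ contains at most $\varepsilon n^4$ irregular pairs.*

*Proof.* Fix $\theta\in(0,1/2)$. Call an adjacent pair $(x,y)$ *bad* if the length of the gap following $y$, divided by $|y-x|$, lies outside $[1-\theta,1+\theta]$. By convexity, $\Delta$ does not decrease as $s'$ moves away from $s$. So a bad pair with $s=\|y-x\|\in[2R,R^2/2]$ has $\Delta(y,\ell)\ge c(\theta)s^{-2}$.

By (1), we have $f_1-4f_2\le o(r^4)$ in all windows. Thus (3) shows that the sum of $\|y-x\|^{-2}$ over these bad pairs with $y\in B(T)$ is $o(\log R)\,T^2$.

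For large $R$, some interval of lengths $[\theta s,s]\subset[2R,R^2/2]$ contributes at most $\theta T^2$ to this sum. There are only $O(\theta^2s^2T^2)$ shorter pairs. Hence $O(\theta s^2T^2)$ bad pairs have $y\in B(T)$ and $\|y-x\|\le s$. Averaging over discs whose radius $\rho$ is a small constant multiple of $s$, we find a disc containing $O(\theta\rho^4)$ bad pairs. The constant is independent of $\theta$, and $\rho$ can be arbitrarily large.

Let $\kappa=\theta^{-1/3}$. Suppose a line has between $2$ and $\kappa$ points and no bad pair in this disc. Then its gaps meeting the disc are within a factor $(1-\theta)^{-\kappa}$ of each other. By Lemma 2, the other lines carry $O(\kappa^2\theta\rho^4+\rho^4/\kappa+\rho^3)$ pairs from the disc. For small $\theta$ and large $\rho$, the factor is at most $1+\varepsilon$ and the number of pairs is at most $\varepsilon^5\rho^4$. Move the centre to the origin and put $n=\varepsilon\rho$. ∎

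We now fix sequences $\varepsilon_j\to0$ and $n_j\to\infty$ and the corresponding translates of $X$. We usually omit the index $j$ and pass to subsequences freely. All statements concern large $j$, and $o(\cdot)$ refers to $j\to\infty$.

Let $(x,y)$ be regular, and let $y$ be the $i$-th point of $X$ after $x$ on its line. Denote by $z_k(x,y)$ the $ki$-th point after $x$. For fixed $k$, uniformly for $x,y\in B(O(n))$,
$$z_k(x,y)=x+(k+o(1))(y-x). \tag{4}$$
We carry the notions of regular pair and $z_k$ over to images of $X$. Affine maps preserve (4).

### 4.2. A lattice in a thin strip

For $\omega=(\alpha,\beta)\in[0,1]^2$, consider the area-preserving map
$$\Phi(x)=\big(x_1/n,\ n(x_2-\alpha x_1-\beta n)\big).$$
Put $Y=\Phi(X)$ and $P(L,h)=[-L,L]\times[-h,h]$. For $L\ge1$ and $h\le Ln^2$, the preimage of $P(L,h)$ lies in $B(4Ln)$.

**Lemma 12.** *One can choose $\omega=\omega_j$ so that, for every fixed integer $L\ge1$ and uniformly in $1\le h\le Ln^2$:*

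*(i) $|Y\cap P(L,h)|=O_L(h)$;*

*(ii) $P(L,h)$ contains $o(h^2)$ irregular pairs whose first coordinates differ by at least $1$;*

*(iii) $P(L,L)$ contains no irregular pair;*

*(iv) $Y\cap P(1,M)$ is not collinear, for some constant $M$.*

*Proof.* Choose $\omega$ uniformly, and first let $L,h$ be fixed. A point of $X$ is mapped into $P(L,h)$ with probability at most $2h/n^2$, with equality for $\Theta(n^2)$ points.

If both $x$ and $y$ are mapped there, then $|(y_2-x_2)-\alpha(y_1-x_1)|\le2h/n$. Since $X$ is separated, this forces $|y_1-x_1|\ge|y-x|/3$. So this event has probability $O(h^2/(n^3|y-x|))$.

For any family of at most $\theta n^4$ pairs in $X\cap B(4Ln)$ we have $\sum|y-x|^{-1}=O_L(\sqrt\theta\,n^3)$, as is seen by splitting at distance $\sqrt\theta\,n$. Thus the expected number of pairs of the family mapped into $P(L,h)$ is
$$O_L(\sqrt\theta\,h^2). \tag{5}$$
Applied to irregular pairs, this gives (iii) with probability $1-o(1)$ for each fixed $L$, and hence also for some $L=L_j\to\infty$.

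The variable $\xi=|Y\cap P(1,M)|$ has mean $\Theta(M)$ and, by (5), second moment $O(M^2)$. By the Paley–Zygmund inequality, $\xi>cM$ with probability at least $3c$, where $c>0$ does not depend on $M$. If these $\xi$ points are collinear, then $P(1,M)$ receives $\Omega(M^2)$ pairs from lines with more than $cM$ points of $X\cap B(4n)$. By Lemma 2 and (5), this has probability $O(M^{-1/2})$. So (iv) holds with probability at least $2c$ for a large constant $M$.

For (i), associate with each $x\in X\cap B(4Ln)$ the line $\{(\alpha',\beta'):\alpha'x_1+\beta'n=x_2\}$. Let $\mu$ be the sum of the length measures on these lines, restricted to $B(4L)$. Its mass is $O_L(n^2)$. If $\Phi(x)\in P(L,h)$, then the line of $x$ passes within $h/n^2$ of $\omega$. Hence
$$|Y\cap P(L,h)|\cdot h/n^2\le\mu\big(B(\omega,2h/n^2)\big).$$
By Lemma 3, outside a set of area $2^{-L}c$, the right side is $O_L(h^2/n^2)$ for all $h$. Thus (i) holds for all $L$ outside a set of area $c$.

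For (ii), take each non-vertical irregular pair in $B(n/\varepsilon)$, with line $x_2=\alpha'x_1+\beta'n$, and place a unit mass at $(\alpha',\beta')$. Call the resulting measure $\nu$. By Lemmas 3 and 11, outside a set of area $O(\sqrt\varepsilon)$ we have $\nu(B(\omega,t))\le\sqrt\varepsilon\,n^4t^2$ for all $t$. The image of this line under $\Phi$ has slope $n^2(\alpha'-\alpha)$ and intercept $n^2(\beta'-\beta)$. So the masses of the pairs in (ii) lie within $O_L(h/n^2)$ of $\omega$, and (ii) follows.

All four properties hold together with probability at least $c-o(1)$. ∎

**Lemma 13.** *There are lattices $\Lambda_j$, the images of a fixed lattice under affine maps tending to the identity, and vectors $d=d_j\to0$ such that, for every fixed $L$, the map*
$$\varphi(p)=\frac p{1+d\cdot p}$$
*takes $\Lambda_j\cap P(L,L)$ into $Y$.*

*Proof.* We may assume that $Y$ converges to a set $Z$, which is locally finite by (i). Two points of $Y$ in a bounded region cannot approach each other. Otherwise (iii) and (4) would give arbitrarily many points of $Y$ in a fixed box, contrary to (i). So each $z\in Z$ is approximated by a unique point $\iota(z)\in Y$.

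By (iii) and (4), $Z$ is reflective, and for fixed $x,y\in Z$ the points $\iota(x),\iota(y),\iota(2y-x)$ are exactly collinear. Each line spanned by $Z$ meets it in an arithmetic progression. Hence $\iota$ preserves any given collinearity of $Z$ for large $j$. By (iv), $Z$ is not collinear. By Lemma 4 it contains a lattice, which we temporarily identify with $\mathbb Z^2$. We work in an arbitrary fixed square of this lattice.

Consider the triangle $(2,0),(3,1),(6,2)$ and its mirror image in the vertical axis. Their corresponding sides meet at the collinear lattice points $(0,-2),(0,0),(0,-1)$. By Desargues' theorem, the lines carrying the $\iota$-images of rows $0,1,2$ are concurrent in the projective plane. The same holds for any three consecutive rows or columns.

Let $\pi$ be the projective map agreeing with $\iota$ at the vertices of the unit square. It tends to the identity. The map $\pi^{-1}\iota$ takes rows into horizontal lines and columns into vertical lines, so it has the form $(i,k)\mapsto(\xi_i,\eta_k)$. Collinearity of the points $(i,i)$ gives $\eta_i=\xi_i$. Collinearity of $(0,2),(1,1),(2,0)$ gives $\xi_2=2$. Collinearity of the points $(i,i+1)$ then gives $\xi_{i+1}=\xi_i+1$. Hence $\iota=\pi$ on the square.

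Return to the coordinates of $Y$. A projective map tending to the identity is an affine map tending to the identity, followed by a map $p\mapsto p/(1+d\cdot p)$ with $d\to0$. Let $\Lambda_j$ be the image of our lattice under the affine factor of $\pi$. ∎

### 4.3. Widening the strip

Call $p\in\Lambda_j$ *present* if $\varphi(p)\in Y$, and *absent* otherwise. From now on, constants may depend on the fixed lattice of Lemma 13.

**Lemma 14.** *For a large constant $L$, only $o(n^2)$ points of $\Lambda_j\cap P(L,n^2)$ are absent, and $d\cdot p=o(1)$ uniformly on $P(L,n^2)$.*

*Proof.* We will choose $\kappa$ and $L$ large, then $\delta>0$ small and $h_0\ge L$ large. Write $P(h)=P(L,h)$, and let $m$ be its area divided by the cell area of $\Lambda_j$. Put $\eta=\max_{p\in P(h)}|d\cdot p|$. We prove that, for $h_0\le h\le n^2$,
$$\text{at most }m/1000\text{ points of }\Lambda_j\cap P(h)\text{ are absent, and }\eta\le\delta. \tag{6}$$
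Lemma 13 gives this for $h\le2h_0$. Assume (6) for some $h\le n^2/2$. We deduce it for $2h$, with all estimates uniform in $h$.

Let $p\in\Lambda_j\cap P(2h)$. Consider the points $x\in\Lambda_j$ such that
$$L/2\le|x_1|\le L,\quad h/2\le|x_2|\le h,\quad x_1p_1\le0,\quad x_2p_2\le0,\quad y=\frac{x+p}2\in\Lambda_j .$$
There are at least $(1-O(1/L))\,m/64\ge m/100$ of them. For each one, $y\in P(h)$, $|y_1-x_1|\ge L/4$ and $|y_2-x_2|\ge h/4$.

Call $(x,y)$ a *pointer* to $p$ if $x$ and $y$ are both present. By (6), each $p$ has at least $m/200$ pointers. A pointer *succeeds* if $(\varphi(x),\varphi(y))$ is regular and $z_2(\varphi(x),\varphi(y))=\varphi(p)$. In that case $p$ is present. We will use the identity
$$\varphi\big(x+t(y-x)\big)=\varphi(x)+\frac{t\,(1+d\cdot y)}{1+d\cdot(x+t(y-x))}\,\big(\varphi(y)-\varphi(x)\big). \tag{7}$$

We count the failing pointers in three groups.

First, by (ii) applied to $P(2L,2h)$, only $o(m^2)$ pointers give irregular pairs.

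Second, by Lemma 2, only $O(m^2/\kappa+m\lambda)$ pointers lie on lines with more than $\kappa$ present points of $P(h)$. Here $\lambda$ is the largest number of such points on a line. We have $\lambda=O(h)=O(m/L)$. We also have $\lambda=O_L(n)$, since these points correspond to collinear points of $X\cap B(8Ln)$.

Third, consider any remaining failing pointer. By (4) and (7),
$$z_2(\varphi(x),\varphi(y))=\varphi(z),\qquad z=p+\tau(y-x),\qquad 0<|\tau|\le O(\eta)+o(1).$$
The point $\varphi(z)$ lies in $Y\cap P(4L,4h)$, so by (i) there are $O_L(m)$ possible points $z$. Suppose that the pointers of this group with a given $z$ lie on $k\ge2$ distinct lines. Choose one pointer on each line and apply Lemma 5 with $Q=P(2L,2h)$. One of the numbers $\tau$ has denominator at most $4m/k$, and being nonzero it satisfies $|\tau|\ge k/(4m)$. So in all cases $k\le1+(O(\eta)+o(1))m$. Each of these lines carries at most $\kappa^2$ pointers.

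Altogether, the number of failing pointers is at most
$$m^2\Big[O\Big(\frac1\kappa+\frac\lambda m\Big)+O_L\Big(\kappa^2\Big(\eta+\frac1m\Big)\Big)+o(1)\Big]. \tag{8}$$
Choosing the constants in the stated order makes the bracket less than $10^{-6}$. Then at most $m/5000$ points of $\Lambda_j\cap P(2h)$ have no successful pointer. This proves the first part of (6) for $2h$.

For a successful pointer, comparison of (4) and (7) at $t=2$ gives $d\cdot(p-y)=o(1)$. Since $d\to0$, $|p_1-y_1|\le L$ and $|p_2-y_2|\ge h/4$, the second coordinate of $d$ is $o(1/h)$. Hence $d\cdot p=o(1)$ on all of $P(2h)$, and the induction is complete.

In the last step, $h=n^2/2$, we have $\eta=o(1)$, $\lambda=o(m)$ and $m\to\infty$. Since (8) holds for every fixed $\kappa$, only $o(m^2)$ pointers fail. So only $o(n^2)$ points are absent. ∎

We now undo $\Phi$, taking $\Phi^{-1}(0)$ as the origin. The preimage of $P(L,n^2)$ contains $B(n/2)$. By Lemma 14, the map $\psi=\Phi^{-1}\varphi\Phi$ has the form $x\mapsto x/(1+d'\cdot x)$ with $|d'|=o(1/n)$. Its derivative is therefore $I+o(1)$ on $B(O(n))$.

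The cell area of the lattice $\Phi^{-1}(\Lambda_j)$ tends to a positive limit. Its minimal distance is bounded below. Indeed, suppose it had a nonzero period $v=o(1)$. Since $X$ is separated, one of $p$ and $p+\Phi(v)$ would be absent for each of the $\Theta(n^2)$ points $p\in\Lambda_j\cap P(L/2,n^2/2)$. This contradicts Lemma 14.

Choosing reduced bases, we can thus write $\Phi^{-1}(\Lambda_j)=A_j(\mathbb Z^2)$, where the affine maps $A_j$ converge to a nonsingular one. Let $X'$ be the preimage of $X$ under $\psi A_j$ in a disc $B(cn)$, for a small constant $c$, and rename $cn$ as $n$. Then:

- the set $X'\subset B(n)$ is uniformly separated and contains all but $o(n^2)$ integer points of $B(n)$;
- all but $o(n^4)$ of its pairs are regular, and (4) holds for them as long as the points stay in $B(0.9n)$.

### 4.4. The remaining points

**Lemma 15.** *For every integer $M\ge1$ there is an integer $q$ such that all but $O(n^2/M)$ points of $X'\cap B(n/4)$ lie in $q^{-1}\mathbb Z^2$. The implied constant does not depend on $M$.*

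*Proof.* Consider the pairs $(y,x)$ with $y\in X'\cap\mathbb Z^2$, $x\in X'\cap B(n/4)$ and $|x-y|\le n/(4M)$. Each $x$ occurs in $\Theta(n^2/M^2)$ of them. Call such a pair *lonely* if it is regular and $y$ is the only integer point of $B(n)$ on its line.

A lonely pair yields $M$ pairs $(z_k(y,x),z_{k+1}(y,x))$, $0\le k<M$, of points of $X'$ at distance at most $n/(2M)$. Each of them determines the line, hence $y$. It also determines the direction and the number of gaps in one step, hence $x$ and $k$. There are $O(n^4/M^2)$ pairs at such a distance, so there are $O(n^4/M^3)$ lonely pairs.

The same bound holds for irregular pairs and, by Lemma 2, for pairs on lines with more than $M^3$ points of $X'$. So for all but $O(n^2/M)$ points $x$, at least half of the pairs $(y,x)$ are of none of these three kinds. Such an $x$ lies on $\Omega(n^2/M^5)$ lines that contain two integer points of $B(n)$. By Lemma 5 with $Q=B(2n)$, its coordinates are fractions with denominator $O(M^5)$. Take $q$ divisible by all these denominators. ∎

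**Lemma 16.** *For all but $o(n^4)$ pairs $x,y\in X'\cap B(n/20)$ we have $2y-x\in X'$.*

*Proof.* Fix $M$ and take $q$ from Lemma 15. A regular pair $(x,y)$ is determined by $y$ and $z=z_2(x,y)\in B(n/4)$. So all but $O(n^4/M)$ pairs are regular and have $x,y,z\in q^{-1}\mathbb Z^2$.

Write $y-x=kv$, where $v$ is primitive in $q^{-1}\mathbb Z^2$ and $k\ge1$. The number of vectors of length at most $n$ with $k>q^2M$ is $\sum_{k>q^2M}O(q^2n^2/k^2)=O(n^2/M)$. We discard the corresponding $O(n^4/M)$ pairs.

For the remaining pairs, $z-(2y-x)$ is an integer multiple of $v$. By (4) its length is $o(|v|)$, so it is zero. Since $M$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 9.* By Lemma 16 there is $\theta=o(1)$ such that all but $\theta n^2$ points $x\in X'\cap B(n/100)$ are *central*, in the following sense: $2x-w\in X'$ for all but $\theta n^2$ points $w\in X'\cap B(n/20)$. If $x$ and $y$ are central, we compose the two reflections and obtain
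$$w+2(y-x)\in X'\quad\text{for all but }2\theta n^2\text{ points }w\in X'\cap B(n/100). \tag{9}$$

Fix $r$ and $M$, and take $q$ from Lemma 15. Only boundedly many vectors $2(y-x)$ arise from central points $x,y\in q^{-1}\mathbb Z^2$ with $|y-x|\le2r$. Mark the points of $X'\cap B(n/100)$ that are exceptional in (9) for one of these vectors, are not central, or lie outside $q^{-1}\mathbb Z^2$. There are $O(n^2/M)$ marked points.

If $M$ is large in terms of $r$, some disc of radius $r$ in $B(n/100)$ contains no marked point. For any $x,y\in X'$ in this disc, (9) with $w=x$ gives $2y-x\in X'$.

Since $r$ is arbitrary, we obtain such discs with centres $u_j$ and radii tending to infinity. The maps $v\mapsto\psi A_j(u_j+v)-\psi A_j(u_j)$ converge locally uniformly to a nonsingular linear map. Hence a subsequence of the translates $X-\psi A_j(u_j)$ converges to a reflective Delone set. By Lemma 4, it is a lattice or a kagome lattice. ∎

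## 5. Arrangements of lines

For a finite non-collinear set $S$, consider the arrangement of the lines $a_1x_1+a_2x_2=a_0$, $x\in S$, in the projective plane. Let $\overline k(S)$ be the average number of these lines through a vertex. Equivalently, $\overline k(S)$ is the average number of points on a line spanned by $S$.

Melchior's inequality [10] gives $\overline k(S)<3$. Finite subgroups of cubic curves show that the constant $3$ cannot be lowered for general sets (see [8]).

**Theorem 17.** *Every Delone set $X$ satisfies*
$$\liminf_{r\to\infty}\ \inf_u\ \overline k\big(X\cap(u+rK)\big)\le\frac73 .$$
*For repetitive $X$, equality holds if and only if $X$ is a lattice or a kagome lattice.*

*Proof.* We have $\overline k=(2f_1-f_2)/(f_1-f_2)$, and Melchior's inequality gives $f_2<f_1/2$. By (1) and (2),
$$\overline k=\frac{\overline\sigma}{\overline\sigma-2}+o(1)$$
uniformly over large windows. So the left side in the theorem equals $\sigma^*(X)/(\sigma^*(X)-2)$. It remains to apply Theorem 6 and Corollary 10. ∎

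The proportion of vertices lying on exactly two lines is at least $3-\overline k$. This gives the following.

**Corollary 18.** *Every Delone set has arbitrarily large windows in which at least $2/3-o(1)$ of the spanned lines contain exactly two points of the window.*
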